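# The Price of Learning the Kernel in Multi-Kernel Correntropy Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-kernel correntropy learns its loss function from the errors in order to exploit noise with several peaks. We determine how much accuracy any method of this kind must give up. Consider linear regression with $N$ samples and $d$ Gaussian inputs, where the noise is an unknown mixture of $m$ Gaussians with arbitrary centers and weights and comparable widths. For $N\ge dm^2\,\mathrm{polylog}\,N$, the smallest possible worst-case ratio of the mean square error to the known-noise Cramér–Rao bound is $1+(m^3/N)^{7/12}$, up to logarithmic factors. If the noise also contains Gaussian outliers of unbounded width, the ratio is $1+m^3/N$. In both cases about $m^3$ samples are necessary and sufficient for full efficiency, although the mixture has only about $3m$ parameters. One polynomial-time algorithm, which does not know $m$, attains all the upper bounds. The lower bounds hold for every estimator.

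**Index Terms**—Multi-kernel correntropy, Gaussian mixture noise, adaptive estimation, Cramér–Rao bound, outliers.

## I. INTRODUCTION

The best loss function for a regression problem depends on the noise distribution, which is rarely known. Correntropy [2] and mixture correntropy [3] reject outliers by means of Gaussian kernels centered at zero. Chen *et al.* [1] introduced multi-kernel correntropy (MKC), in which each of $m$ sub-kernels has its own center, width and weight. They identified the choice of these $3m$ parameters as a central difficulty and proposed fitting them to the error density. Their experiments show large gains when the noise is a Gaussian mixture with wide Gaussian outliers. This raises the question of how close a kernel learned from $N$ errors can come to the best loss for the true noise.

For a fixed density with finite Fisher information, nothing is lost as $N\to\infty$ [4], [5]. This limit does not say how many samples are needed when the noise has many peaks. Later work has learned the best convex loss [6] and has given finite-sample guarantees for symmetric location estimation in terms of a smoothed Fisher information [7]. For mixtures of $m$ symmetric log-concave densities with a common center, one can match an oracle that knows the noise and has about $N/m$ samples [8], [9]. Adaptation is also known to have a cost for some irregular shapes [8], [10]. For Gaussian location mixtures, the score function can be estimated with squared error about $m/N$ [11], [12]. That bound is useful only when the Fisher information exceeds $m/N$, whereas an $m$-component mixture can have information near $1/m^2$. To our knowledge, the minimax loss of efficiency for mixtures with free centers has not been determined.

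In the present work we determine it up to logarithmic factors, with and without outliers. The main difficulty lies in peaks that are too light to be estimated individually. They still produce close pairs of errors, and these pairs carry information. However, broad bumps assembled from other components produce misleading close pairs. A multiscale kernel can use either the peaks or the bumps, and the balance between the two gives the exponent $7/12$.

Several tools come from earlier work. The one-step correction is classical [4], [5], and the regularity estimates in Section II-C follow Jiang and Zhang [11]. Counting collisions, and masking them with heavier elements, are ideas from distribution testing [13]. The initial estimator is of the type used for oblivious outliers [14].

Section II states the results and some properties of mixture noise. Sections III and IV give the learning algorithm and the construction of its kernel. Section V proves the lower bounds, and Section VI concludes.

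## II. EFFICIENCY UNDER MIXTURE NOISE

### A. Definitions

We observe $(x_j,t_j)$, $j=1,\dots,N$, with
$$t_j=x_j^T\beta^*+\rho_j ,$$
where $x_j\sim\mathcal N(0,\mathbf I_d)$ and $\rho_j\sim p$ are all independent. An intercept is absorbed in $p$. We assume $\|\beta^*\|\le N$ in order to bound the loss on rare events.

Let $\kappa_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and fix $\bar\sigma\ge1$. The class $\mathcal G_m$ consists of the densities
$$\sum_{i=1}^m\lambda_i\kappa_{\sigma_i}(\cdot-c_i),\qquad \lambda_i\ge0,\quad \sum_i\lambda_i=1,\quad c_i\in\mathbb R,\quad 1\le\sigma_i\le\bar\sigma .$$
No separation of the centers or lower bound on the weights is required. The class $\mathcal O_m\supset\mathcal G_m$ allows outliers. It consists of the densities
$$(1-\epsilon)p_0+\epsilon\,\kappa_{\sigma_0}(\cdot-c_0),\qquad p_0\in\mathcal G_m,\quad 0\le\epsilon\le\tfrac12,\quad c_0\in\mathbb R,\quad\sigma_0\ge1 .$$

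Write $I(p)=\int p'^2/p$ and $F(p)=NI(p)$, so that the Cramér–Rao bound for known noise is $d/F(p)$. The risk of an estimator and the *price of learning the kernel* over a class $\mathcal P$ are
$$R(\hat\beta,p)=\sup_{\|\beta^*\|\le N}\mathbf E\|\hat\beta-\beta^*\|^2,\qquad
\Pi(\mathcal P)=\inf_{\hat\beta}\ \sup_{p\in\mathcal P}\frac{R(\hat\beta,p)}{d/F(p)} .$$

Put $\ell=\ln N$. Throughout, $N$ is sufficiently large in terms of $\bar\sigma$, and
$$N\ge d\,m^2\ell^{20}.\tag{1}$$
The positive constants $c,C$ depend only on $\bar\sigma$. We write $a\lesssim b$ for $a\le\ell^{C}b$, and $a\approx b$ when both $a\lesssim b$ and $b\lesssim a$. A quantity is *negligible* if it decays faster than every power of $N$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. All asymptotic statements are uniform in $d,m,p,\beta^*$.

### B. Main Results

**Theorem 1.** *Under (1),*
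$$\Pi(\mathcal G_m)\approx1+\Big(\frac{m^3}{N}\Big)^{7/12},\qquad \Pi(\mathcal O_m)\approx1+\frac{m^3}{N}.$$
*If also $N\ge m^3\ell^{21}$, both prices equal $1+o(1)$.*

This follows from two results that track the Fisher information of the noise.

**Theorem 2.** *The estimator of Algorithm 1 uses one linear program and $O(Nd)+N\ell^{O(1)}$ further operations. For every $p\in\mathcal O_m$, with $F=F(p)$, it satisfies:*

*(a) $R(\hat\beta,p)\lesssim dm^2/N$;*

*(b) $R(\hat\beta,p)\le(1+o(1))\,d/F$ if $F\ge m\ell^{20}$;*

*(c) $R(\hat\beta,p)\lesssim d/F+d\,m^{7/5}/F^{12/5}$ if $p\in\mathcal G_m$.*

**Theorem 3.** *Let $\hat\beta$ be any estimator.*

*(a) For each $0<F\le m$ there is $p\in\mathcal G_m$ with $F(p)\ge F$ and*
$$R(\hat\beta,p)\gtrsim d\,\min\{m^2/N,\ m^{7/5}/F^{12/5}\}.$$

*(b) There is $p\in\mathcal O_m$ with $F(p)\ge m$ and $R(\hat\beta,p)\gtrsim dm^2/N$.*

*Proof of Theorem 1:* For $p\in\mathcal G_m$, parts (a) and (c) of Theorem 2 give
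$$\frac{RF}{d}\lesssim1+\min\Big\{\Big(\frac mF\Big)^{7/5},\frac{Fm^2}{N}\Big\}\le1+\Big(\frac{m^3}{N}\Big)^{7/12},$$
since $\min(a,b)\le a^{5/12}b^{7/12}$. Parts (a) and (b) give the upper bound for $\mathcal O_m$. If $N\ge m^3\ell^{21}$, Property 1 below shows that (b) applies to every $p$.

Lemma 5 below, applied to $p=\kappa_1$, gives $\Pi\ge1-o(1)$ for both classes. When $N\le m^3$, the remaining lower bounds follow from Theorem 3, with $F=(N/m^2)^{5/12}m^{7/12}$ in part (a). ∎

*Remark:* Without outliers, the optimal guarantee improves gradually as $F$ rises from $(N/m^2)^{5/12}m^{7/12}$ to $m$. With outliers, Fisher information up to $m$ gives at most a logarithmic improvement in the worst case, while information above $m\ell^{20}$ can be used in full.

### C. Properties

Fix $p\in\mathcal O_m$. It is the convolution of $\kappa_1$ with a probability measure.

**Property 1:** $c/m^2\le I(p)\le1$ and $(p'/p)^2\le2\ln(1/p)$.

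*Proof:* Some component has width at most $\bar\sigma$ and weight at least $1/(2m)$. Hence $\sqrt{I(p)}\ge\int|p'|\ge\|p\|_\infty\ge c/m$.

Write $\rho$ as a standard Gaussian $z$ plus an independent variable. Then $(p'/p)(\rho)=-\mathbf E[z|\rho]$, so $I(p)\le1$. Jensen's inequality gives
$$\exp\big(\tfrac12\mathbf E[z|\rho]^2\big)\le\mathbf E[e^{z^2/2}|\rho]=\frac1{\sqrt{2\pi}\,p(\rho)}.\qquad ∎$$

We use the parameters
$$h=\ell^{-2},\qquad\gamma=\ell^3,\qquad T=\ell^4,\qquad n=\lfloor N/\ell^3\rfloor,\qquad L=m\ell^5 .$$
The number $L$ appears only in the analysis.

A *cell* is an interval $[kh,(k+1)h)$, $k\in\mathbb Z$. Let $S$ consist of the cells that meet some $[c_i-\ell,c_i+\ell]$, $1\le i\le m$. If $\epsilon>0$ and $\sigma_0\le m\ell$, we also include the cells that meet $[c_0-\sigma_0\ell,c_0+\sigma_0\ell]$. Then $S$ has at most $L$ cells.

Put $\varepsilon_0=N^{-20}$ and define the weighted norm $\|g\|_*^2=\int g^2/(p+\varepsilon_0)$. By Property 1, $\ln(p+\varepsilon_0)$ is Lipschitz with constant $b=\sqrt{40\ell}$.

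**Property 2:** $\|p'1_S\|_*^2=(1-o(1))I(p)$ and $\|p''\|_*\le C\ell^{3/2}\|p'\|_*$.

*Proof:* By Cauchy–Schwarz, $p'^2/p$ is at most the weighted sum of the same expression over the components. Its integral outside $S$ is therefore at most $(m\ell)^{-2}$ plus a negligible term, which is $o(I(p))$. Also,
$$0\le\frac{p'^2}{p}-\frac{p'^2}{p+\varepsilon_0}\le2\ln(1/p)\min(p,\varepsilon_0)\le C\ell\varepsilon_0 .$$
Integrating over $S$ proves the first claim.

Let $a_k=\|p^{(k)}\|_*$. Integration by parts gives $a_k^2\le a_{k-1}(a_{k+1}+ba_k)$, that is,
$$a_{k+1}/a_k\ge a_k/a_{k-1}-b .$$
Moreover, $a_1^2\ge1/N$ and $a_k^2\le\varepsilon_0^{-1}\|\kappa_1^{(k)}\|_2^2\le N^{20}k!$. Take $K=\lceil\ell\rceil$. If $a_2/a_1\ge2Kb$, then
$$N^{-1/2}(Kb)^K\le a_{K+1}\le N^{10}(K+1)^{K/2},$$
which is false for large $N$. ∎

For a cell $k$, let $g_k$ be the trapezoid that vanishes outside the cell, equals one at distance at least $h/\ell$ from both ends, and is linear in between. Thus $|g_k'|\le\gamma$. For $f=p*\kappa_\delta$, with $f=p$ when $\delta=0$, define
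$$M_k=n\int_kf,\qquad\theta_k=n\int fg_k' .\tag{2}$$

**Property 3:** If $\delta\le h$, then $\sum_{k\in S}\theta_k^2/M_k\ge(1-o(1))\,nI(p)$.

*Proof:* Translation by $y$ increases $\|\cdot\|_*$ by a factor at most $e^{b|y|/2}$, and $bh=o(1)$. Minkowski's inequality gives
$$\|f''\|_*\le2\|p''\|_*,\qquad\|f'-p'\|_*\le2\delta\|p''\|_* .$$
Let $\phi$ equal the constant $\int f'g_k/\int g_k$ on cell $k$. On that cell, $|\phi-f'|\le\int_k|f''|$, and $p+\varepsilon_0$ is constant up to a factor $1+o(1)$. Consequently,
$$\|\phi-p'\|_*\le Ch\|p''\|_*=o\big(\sqrt{I(p)}\big).$$
For $y$ in cell $k$ we have $\theta_k=-nh(1-1/\ell)\phi(y)$ and $M_k\le(1+o(1))nh(p(y)+\varepsilon_0)$. The sum is thus at least $(1-o(1))n\|\phi1_S\|_*^2$, and Property 2 completes the proof. ∎

## III. LEARNING WITH A SELECTED KERNEL

The gradient of a correntropy objective $\sum_j\kappa(t_j-x_j^T\beta)$ is $\sum_jx_j\psi(e_j)$, where $e_j$ are the errors and $\psi=-\kappa'$. We describe a kernel through $\psi$.

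A *candidate* is a pair $(\psi,u)$ in which $\psi$ is Lipschitz, $u$ is bounded and not identically zero, and
$$|\psi|\le u,\qquad|\psi'|\le\gamma u\quad\text{almost everywhere.}$$
For an error density $f$, put
$$D=n\int f\psi',\qquad v=n\int fu^2+T\|u\|_\infty^2 .$$
The *merit* of the candidate is $\max(D,0)^2/v$.

---
**Algorithm 1:** Regression with a learned kernel

1. Set aside $\lceil\ell^2\rceil+3$ batches of $n$ samples. There remain $N'=(1-o(1))N$ samples.
2. Split the first batch into disjoint pairs and take the difference within each pair. Let $\tilde\beta$ be the least absolute deviation fit to these differences. For all other samples put $e_j=t_j-x_j^T\tilde\beta$.
3. Run Algorithm 2 on the next $\lceil\ell^2\rceil+1$ batches to obtain $O(\ell^4)$ candidates.
4. On the last batch compute $\hat D=\sum_j\psi'(e_j)$ and $\hat v=\sum_ju(e_j)^2+T\|u\|_\infty^2$ for each candidate. Select one that maximizes $\hat D/\sqrt{\hat v}$.
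5. On the remaining samples compute
$$\tilde\beta+\frac{n}{N'\hat D}\sum_jx_j\psi(e_j),\tag{3}$$
or take $\tilde\beta$ if $\hat D\le0$. Output its projection $\hat\beta$ onto the ball of radius $N$.
---

**Lemma 1.** *W.h.p., $\delta:=\|\tilde\beta-\beta^*\|\le\ell^{-6}$.*

The proof is in Appendix A. In Sections III and IV we condition on such a $\tilde\beta$. The errors are then independent with density $f=p*\kappa_\delta$. The loss is at most $4N^2$ and the bounds in Theorem 2 are at least $1/N$, so events of negligible probability can be ignored.

**Lemma 2.** *Condition also on the candidates, and suppose that their largest merit $J$ is at least $\ell^{16}$. Up to a negligible term,*
$$\mathbf E\|\hat\beta-\beta^*\|^2\le(1+o(1))\frac{dn}{NJ}.$$

*Proof:* We have $\|u\|_\infty^2\le v/T$. Bernstein's inequality therefore gives, w.h.p. for all candidates,
$$|\hat v-v|\le v/\ell,\qquad|\hat D-D|\le\ell\gamma\sqrt v=\ell^4\sqrt v .$$
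The selected candidate then has merit $(1-o(1))J$ and satisfies $|D/\hat D-1|\le2\ell^4/\sqrt J$. Condition on this batch as well.

Let $\Delta=\beta^*-\tilde\beta$, so that $e=\rho+x^T\Delta$. Gaussian integration by parts gives
$$\mathbf E[x\psi(e)]=\frac Dn\Delta,\qquad\mathbf E[\|x\|^2\psi(e)^2]=\int\psi^2\,(d\,f+\delta^2f'') .$$
By the first identity, the squared bias of (3) is at most $4\ell^{-4}/J=o(n/(NJ))$.

Since $|\kappa_1''|\le\ell^2\kappa_1$ on $[-\ell,\ell]$, the function $|f''|$ is at most $\ell^2f$ plus a function with negligible integral. The second expectation is thus at most $(1+o(1))dv/n$. The total variance of (3) is at most $(1+o(1))dnv/(ND^2)$, and projection does not increase the error. ∎

*Remark:* The kernels below are sums of piecewise polynomial sub-kernels with individual centers, widths and signed weights. Gaussian sub-kernels, as in [1], can be used in (3) instead. Indeed, (3) involves only the values $\psi(e_j)$, and translates of $\kappa_1'$ span a dense subspace of the continuous functions on any compact interval.

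## IV. DETERMINATION OF THE KERNEL

### A. Construction

A *dyadic interval of size $r$* is $Q=[arh,(a+1)rh)$, where $a\in\mathbb Z$ and $r\le N$ is a power of two. Its parent, when there is one, is the dyadic interval of size $2r$ containing it.

For $r=1$, $g_Q$ is the trapezoid defined above. For $r\ge2$, it is the symmetric tent of height one on $Q$. Define $M_Q$ and $\theta_Q$ as in (2). Then
$$|g_Q'|\le\gamma/r,\qquad|\theta_Q|\le\gamma M_Q/r .\tag{4}$$
If $r\ge2$ and $Q$ has left and right halves $Q_1,Q_2$, then
$$\theta_Q=\frac{2(M_{Q_1}-M_{Q_2})}{rh}.\tag{5}$$

---
**Algorithm 2:** Construction of the candidates

1. On one batch, let $n_Q$ count the errors in $Q$, and put $\nu_Q=\max(n_Q,T)$. Call $Q$ *light* if $n_Q\le T$. A *block* is a maximal light dyadic interval.
2. Form the following families:
   - the cells that are not light;
   - for each pair of sizes $r\le w$, the intervals of size $r$ contained in blocks of size $w$;
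   - for each size $w$ except the largest, the parents of the blocks of size $w$.
3. On each of the other $\lceil\ell^2\rceil$ batches, compute $\hat\theta_Q=\sum_jg_Q'(e_j)$. For each family $\mathcal K$ from step 2, output
$$\psi=\sum_{Q\in\mathcal K}\frac{\hat\theta_Q}{\nu_Q}g_Q,\qquad u=\sum_{Q\in\mathcal K}\frac{|\hat\theta_Q|}{\nu_Q}1_Q .\tag{6}$$
Do the same for the family of *significant* cells, those with $|\hat\theta_k|\ge\ell^2\gamma\sqrt{\nu_k}$. Discard zero pairs.
4. Also output the ramp that rises linearly from 0 to 1 across a cell with the largest count and is constant on either side, with $u\equiv1$.
---

Each sum in (6) has at most $n$ nonzero terms. They can be found by sorting the errors, which gives the running time in Theorem 2.

W.h.p., for all $Q$ and all batches,
$$|n_Q-M_Q|\le\frac{\max(M_Q,T)}{\ell},\qquad|\hat\theta_Q-\theta_Q|\le\frac{\ell\gamma}{r}\sqrt{\max(M_Q,T)} .\tag{7}$$
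To see this, note that at most $n$ intervals of each size have $M_Q\ge1$. For each of them, Bernstein's inequality bounds the failure probability by $Ce^{-c\ell^2}$. If $M_Q<1$, failure requires at least $\ell^2$ errors of one batch in $Q$. This has probability at most $M_Q/\lceil\ell^2\rceil!$, and the $M_Q$ of each size sum to $n$.

On the event (7), $\nu_Q=(1+o(1))\max(M_Q,T)$, and every candidate (6) has $\|u\|_\infty\le2\gamma$. Light intervals have $M_Q\le2T$. All other intervals have $M_Q=(1+o(1))\nu_Q$.

### B. Information in Individual Cells

*Proof of Theorem 2(a):* Some cell has $M_k\ge cnh/m\ge2T$. By (7), the cell chosen in step 4 has at least half this mass. The ramp therefore has $D\ge cn/m$ and $v\le2n$. Thus, w.h.p., the largest merit satisfies
$$J\ge cn/m^2\ge\ell^{16},\tag{8}$$
and Lemma 2 applies. ∎

*Proof of Theorem 2(b):* Fix one batch in step 3, and let $A$ be the sum of $\theta_k^2/\nu_k$ over its significant cells. On these cells, (7) gives $\hat\theta_k=(1+o(1))\theta_k$. Their candidate thus has
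$$D=(1+o(1))A,\qquad v\le(1+o(1))A+4T\gamma^2 .$$
A cell with $M_k<T$ has $\theta_k^2/M_k\le\gamma^2T=\ell^{10}$ by (4). A cell with $M_k\ge T$ that is not significant has $\theta_k^2/M_k\le5\ell^{10}$ by (7). Property 3 now gives
$$A\ge(1-o(1))\,nI(p)-5L\ell^{10}=(1-o(1))\,nI(p),$$
because $nI(p)\ge m\ell^{17}/2$. Hence $J\ge(1-o(1))nI(p)$, and Lemma 2 proves the claim. ∎

### C. Information Spread over Many Cells

A family of intervals can yield a useful kernel even when no coefficient $\theta_Q$ can be estimated accurately.

**Lemma 3.** *W.h.p., every family $\mathcal K$ in step 2, with intervals of size $r$, satisfies*
$$\sum_{\mathcal K}\frac{\theta_Q^2}{\nu_Q}\lesssim J+\frac1r\Big(J\sum_{\mathcal K}\frac{M_Q^2}{\nu_Q^2}\Big)^{1/2}.\tag{9}$$
*If its intervals are light, it also satisfies*
$$\sum_{\mathcal K}\theta_Q^2\lesssim\frac1r\Big(J\sum_{\mathcal K}M_Q^2\Big)^{1/2}.\tag{10}$$

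*Proof:* Condition on counts that satisfy the first inequality of (7). Write $A=\sum\theta_Q^2/\nu_Q$ and $Z=\sum M_Q^2/\nu_Q^2$. If $A\le100\gamma^2$, then (9) follows from (8).

Otherwise, consider the candidate (6) from one batch. It has $D=\sum\hat\theta_Q\theta_Q/\nu_Q$. The intervals are disjoint, $M_Q\le2\nu_Q$, and $\mathbf E\hat\theta_Q^2\le\theta_Q^2+\gamma^2M_Q/r^2$. Therefore
$$\mathbf ED=A,\qquad\operatorname{Var}D\le2\gamma^2A,\qquad\mathbf E\Big[n\int fu^2\Big]\le2A+\frac{\gamma^2Z}{r^2}.$$
Also, $T\|u\|_\infty^2\le4T\gamma^2\lesssim A$ w.h.p. By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have both $D\ge A/2$ and $v\lesssim A+Z/r^2$.

W.h.p. this happens in at least one of the $\lceil\ell^2\rceil$ independent batches, for each of the $O(\ell^2)$ families. Then $J\gtrsim A^2/(A+Z/r^2)$, which implies (9).

For light intervals $\nu_Q=T$, and (4) also gives $A\lesssim Z/r^2$. Since $\min(J,Z/r^2)\le\sqrt{JZ}/r$, (10) follows. ∎

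The next lemma is the central estimate. It shows that if every candidate has small merit, then the Fisher information is small.

**Lemma 4.** *If $p\in\mathcal G_m$, then w.h.p. $nI(p)\lesssim J+J^{5/12}L^{7/12}$.*

*Proof:* We work on the events (7)–(10). By Property 3, it suffices to bound $\sum_{k\in S}\theta_k^2/M_k$. Since there are no outliers, $\sum_{k\notin S}M_k\le1$.

The cells that are not light lie in $S$. By (9), they contribute $\lesssim J+\sqrt{JL}$, which is within the claimed bound.

Every other cell lies in exactly one block. There are $O(\ell)$ block sizes, so we may fix a size $w$. In the following sums, $k$ ranges over the cells in blocks of size $w$, and $\bar M_k$ is the average cell mass in the block containing $k$:
$$U=\sum M_k,\quad V=\sum M_k^2,\quad H=\sum(M_k-\bar M_k)^2,\quad s=\sum\theta_k^2,\quad F_w=\sum_{k\in S}\frac{\theta_k^2}{M_k}.$$
If $U\le2$, then $F_w\le2\gamma^2\lesssim J$ by (4). We may therefore assume $U>2$. Cauchy–Schwarz on $S$ gives $U\le\sqrt{LV}+1$, and $\bar M_k\le2T/w$. Hence
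$$U\le2\sqrt{LV},\qquad V=H+\sum M_k\bar M_k\le H+\frac{2TU}{w}.\tag{11}$$

Expand the cell masses of each block in the Haar basis. By (5),
$$H=\sum_{r=2,4,\dots,w}\frac{rh^2}{4}\sum_{Q\text{ of size }r}\theta_Q^2 ,$$
where $Q$ ranges over subintervals of these blocks. At each size, $\sum M_Q^2\le2TU$. Applying (10) to these sizes, and also to size one, gives
$$H\lesssim\sqrt{JU},\qquad s\lesssim\sqrt{JV}.\tag{12}$$
For any finite set $E$ of these cells, (4) gives
$$\sum_{k\in E}\frac{\theta_k^2}{M_k}\le\gamma\sum_{k\in E}|\theta_k|\le\gamma\sqrt{|E|\,s}.\tag{13}$$
In particular,
$$F_w\lesssim\sqrt{Ls}\lesssim L^{1/2}(JV)^{1/4}.$$
The desired bound follows whenever $V\lesssim J^{2/3}L^{1/3}$.

*Case 1: $H\ge V/2$.* By (11) and (12), $V^2\lesssim J\sqrt{LV}$. Thus $V\lesssim J^{2/3}L^{1/3}$, as required.

In the remaining cases $H<V/2$, so (11) gives $V\lesssim U/w\lesssim\sqrt{LV}/w$. Together with (12), this yields
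$$V\lesssim\frac L{w^2},\qquad U\lesssim\frac Lw,\qquad s\lesssim\frac{\sqrt{JL}}{w},\qquad H\lesssim\sqrt{\frac{JL}{w}} .\tag{14}$$

*Case 2: $H<V/2$ and $w^3\ge L/J$.* Again $V\lesssim J^{2/3}L^{1/3}$, by (14).

*Case 3: $H<V/2$ and $w^3<L/J$.* Here $w$ is not the largest size, so each block has a parent, which is not light. Call a block *poor* if its mass is at most $T/4$, and let $K$ be the number of poor blocks of size $w$. It is finite because each parent contains an error. The number of other blocks of size $w$ is at most $4U/T\lesssim L/w$.

A parent $Q$ has $M_Q\ge3T/4$, so it contains at most one poor block of size $w$. If it contains one, then $|M_{Q_1}-M_{Q_2}|\ge M_Q/3$, and (5) gives $\theta_Q^2/\nu_Q\ge w^{-2}$. Applying (9) to the parents yields
$$\frac K{w^2}\lesssim J+\frac1w\sqrt{J\,(K+L/w)} .$$
It follows that $K\lesssim Jw^2+\sqrt{JLw}\lesssim\sqrt{JLw}$, where the last step uses $Jw^3<L$.

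Let $E$ be the set of cells in blocks of size $w$ with $M_k\le1/w$. If such a cell is not in a poor block, then $\bar M_k\ge2/w$, so it contributes at least $w^{-2}$ to $H$. Therefore
$$|E|\le Kw+w^2H\lesssim w^{3/2}\sqrt{JL}.$$
The cells outside $E$ contribute at most $ws$ to $F_w$. By (13) and (14),
$$F_w\le ws+\gamma\sqrt{|E|s}\lesssim w^{1/4}\sqrt{JL}\le(L/J)^{1/12}\sqrt{JL}=J^{5/12}L^{7/12}.\qquad ∎$$

*Proof of Theorem 2(c):* Since $n\approx N$ and $L\approx m$, Lemma 4 gives $J\gtrsim\min\{F,\ F^{12/5}m^{-7/5}\}$. Apply Lemma 2. ∎

## V. LOWER BOUNDS

### A. A Bound for Random Noise Densities

We draw the noise density at random. After averaging over this choice, the noise samples are dependent, and their joint density can have much less Fisher information than $NI(p)$.

**Lemma 5.** *Let the noise vector $\boldsymbol\rho$ be independent of the inputs, with a Gaussian mixture density $q$ that does not depend on $\beta^*$. Its length and $q$ may depend on observed counts that are independent of $\beta^*$. Put $\Phi=\mathbf E\|\nabla\ln q(\boldsymbol\rho)\|^2$. There is a prior on $\|\beta^*\|\le N$ under which every estimator has Bayes risk at least $d/(\Phi+1)$.*

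*Proof:* The score for coordinate $a$ of $\beta^*$ is $-\sum_jx_{ja}\partial_j\ln q(\boldsymbol\rho)$, and its second moment is $\Phi$. Give the coordinates independent squared-cosine priors on $[-N/\sqrt d,N/\sqrt d]$. Each has Fisher information $\pi^2d/N^2\le1$.

The van Trees inequality [15] bounds the Bayes risk of a coordinate from below by the reciprocal of the sum of the data information and the prior information. Summing over the coordinates proves the lemma. ∎

In particular, $R(\hat\beta,p)\ge d/(F(p)+1)$ even when $p$ is known. If $m<\ell^7$, the choice $p=\kappa_1$ therefore proves Theorem 3. From now on assume $m\ge\ell^7$, and put $W=m/\ell^2$ and $m'=\lfloor m/2\rfloor$.

**Lemma 6.** *For $2\le w\le N$, $\kappa_w$ is within negligible total variation distance of a mixture $\tilde\kappa_w$ of at most $w\ell^2/10$ unit-width Gaussians with centers in $[-w\ell,w\ell]$.*

The proof is in Appendix B. We may project any estimator onto the ball of radius $N$. Replacing $\kappa_w$ by $\tilde\kappa_w$, or discarding an event of negligible probability, then changes its risk negligibly.

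### B. Mixtures without Outliers

*Proof of Theorem 3(a):* Set
$$J_0=\min\big\{m,\ \max(N/m^2,\ F^{12/5}m^{-7/5})\big\},$$
$$\mu=C_1(J_0/m)^{5/12},\qquad w=2(m/J_0)^{1/3},\qquad K=\frac{m}{w\ell^2},$$
where $C_1$ is a large constant. Then $m\mu\ge C_1F$ and $K\ge\ell^2$.

*The prior.* Create $m'$ independent groups. With probability $K/m'$, a group is a *bump*, with mass $\mu_i=1$ and width $s_i=w$. Otherwise it is a *peak*, with mass $\mu_i=\mu$ and width $s_i=1$. Given its type, its center is
$$c_i\sim\mathcal N(iN^3,\ N^2-s_i^2/2).$$
The noise density is the normalization of
$$2N\kappa_W+\sum_{i=1}^{m'}\mu_i\kappa_{s_i}(\cdot-c_i),\tag{15}$$
whose total mass lies between $2N$ and $3N$.

W.h.p. there are at most $2K$ bumps, and $|c_i-iN^3|\le N^2$ for all $i$. On this event, Lemma 6 replaces the density by a mixture $p$ with at most $m/2+m/5+m/10$ unit-width components. Thus $p\in\mathcal G_m$.

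Near a peak, all other components are negligible. Each peak therefore contributes at least $c\mu/N$ to $I(p)$ on $[c_i+1,c_i+2]$. There are at least $m/4$ peaks, so $F(p)\ge F$ if $C_1$ is large enough.

*An easier experiment.* Draw a Poisson number of samples from each term of (15), with mean equal to its mass. Reveal which term produced each sample, but hide the types and centers. W.h.p. there are at least $N$ samples. Given the types and centers, $N$ of them chosen at random are independent draws from the normalized density. It suffices to bound $\Phi$ in this experiment.

Given the counts, the groups are independent, so their contributions to $\Phi$ add. The first term of (15) contributes $2N/W^2\lesssim N/m^2$.

*Groups with $k\ne2$ samples.* Revealing the type can only increase the Fisher information, by convexity. Given the type, the noise vector of a nonempty group is Gaussian with covariance $s_i^2\mathbf I+(N^2-s_i^2/2)\mathbf 1\mathbf 1^T$. The trace of the inverse covariance is at most $(k-1)/s_i^2+N^{-2}$.

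For a peak, $\mathbf E[(k-1)1_{k\ge3}]\le\mathbf E[k(k-1)(k-2)]=\mu^3$. For a bump, $\mathbf Ek=1$. These groups contribute at most
$$m\mu^3+K/w^2+m/N^2\le CJ_0 .$$

*Groups with two samples.* The variable $(\rho_1+\rho_2)/\sqrt2$ has the same Gaussian law for both types, with variance $2N^2$. It is independent of $(\rho_1-\rho_2)/\sqrt2$, and contributes at most $m/N^2$ over all groups.

The density of $(\rho_1-\rho_2)/\sqrt2$ is proportional to $\alpha_1\kappa_1+\alpha_2\kappa_w$, where
$$\alpha_1=(m'-K)e^{-\mu}\mu^2/2,\qquad\alpha_2=K/(2e)$$
are the expected numbers of peaks and bumps with two samples. Since $\kappa_1\le w\kappa_w$, its total contribution is
$$\int\frac{(\alpha_1\kappa_1'+\alpha_2\kappa_w')^2}{\alpha_1\kappa_1+\alpha_2\kappa_w}\le\frac{2\alpha_1^2w}{\alpha_2}+\frac{2\alpha_2}{w^2}\le Cm\mu^4w^2\ell^2+J_0\le C\ell^2J_0 .$$

Altogether, $\Phi\lesssim\max(N/m^2,\ F^{12/5}m^{-7/5})$. Lemma 5 completes the proof. ∎

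### C. Mixtures with Outliers

*Proof of Theorem 3(b):* Let $\mu$ be a large constant. Draw $c_i$ independently and uniformly from $[(2i-1)N/m,\ 2iN/m]$, $i=1,\dots,m'$, and put
$$p=\Big(\frac12-\frac{m'\mu}{N}\Big)\kappa_W(\cdot-N^2)+\frac12\kappa_N+\frac\mu N\sum_{i=1}^{m'}\kappa_1(\cdot-c_i).\tag{16}$$
After $\kappa_W$ is replaced by $\tilde\kappa_W$, this density lies in $\mathcal O_m$, with $\kappa_N$ as its outlier component. On each $[c_i+1,c_i+2]$ we have $|p'|\ge c\mu/N$ and $p\le C\mu/N$. Hence $F(p)\ge m$ for large $\mu$.

Let $q$ be the joint density of $N$ noise samples from (16), averaged over the centers. Let $\hat p$ be the conditional density of $\rho_N$ given $\rho_1,\dots,\rho_{N-1}$. By exchangeability,
$$\Phi=N\,\mathbf E\,I(\hat p).$$
The density $\hat p$ is (16) with the last sum replaced by $\hat\pi*\kappa_1$, where $\hat\pi$ is the sum of the posterior densities of the centers.

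Given the other centers, the likelihood of $c_i=z$ is proportional to
$$\prod_{j<N}\Big(1+\frac{\mu\,\kappa_1(\rho_j-z)}{N\,p_{-i}(\rho_j)}\Big),$$
where $p_{-i}\ge\kappa_N/2$ is (16) without its $i$th peak. This product is at least one, so its integral against the prior is at least one. For $z\in[0,N]$,
$$\kappa_1(y-z)/\kappa_N(y)\le3Ne^{-(y-z)^2/4}.\tag{17}$$
The priors have density $m/N$ on disjoint intervals. Consequently,
$$\hat\pi(z)\le\frac mN\prod_{j<N}\big(1+6\mu e^{-(\rho_j-z)^2/4}\big),\qquad z\in[0,N],$$
and $\hat\pi$ vanishes elsewhere.

For every choice of the centers and every $z\in[0,N]$, we have $\int p(y)e^{-(y-z)^2/4}dy\le C/N$. Conditional independence of the samples thus gives
$$\mathbf E\,\hat\pi(z)^2\le\frac{m^2}{N^2}\Big(1+\frac CN\Big)^N\le\frac{Cm^2}{N^2}.$$
By Cauchy–Schwarz, $(\hat\pi*\kappa_1')^2\le\hat\pi^2*|\kappa_1'|$. With (17), this yields
$$\mathbf E\int\frac{(\hat\pi*\kappa_1')^2}{\kappa_N}\le CN\int_0^N\mathbf E\,\hat\pi(z)^2dz\le Cm^2 .$$
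Treating the three terms of $\hat p'$ separately, we obtain
$$\Phi\le CN\Big(\frac1{W^2}+\frac1{N^2}+\frac{m^2}{N^2}\Big)\lesssim\frac N{m^2},$$
because $N\ge m^2$. Lemma 5 completes the proof. ∎

## VI. CONCLUSION

Under $m$-component Gaussian mixture noise, a learned kernel matches the known-noise Cramér–Rao bound uniformly only after about $m^3$ samples. With fewer samples, the unavoidable loss of efficiency is $(m^3/N)^{7/12}$, and wide outliers raise it to $m^3/N$. A multiscale kernel followed by one correction step attains these limits up to logarithmic factors.

The results assume Gaussian inputs, a known lower bound on the widths, a bounded ratio of inlier widths, and condition (1). Smaller sample sizes are not covered. The logarithmic factors were not optimized, and the algorithm has not been evaluated numerically.

## APPENDIX A: PROOF OF LEMMA 1

The differences follow a linear model with inputs $\tilde x_j\sim\mathcal N(0,2\mathbf I_d)$ and independent symmetric noise $Z_j$. Since $\sum_i\lambda_i^2\ge1/m$, the density of $Z_j$ is at least $c/m$ on $[-1,1]$.

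Let $G(\Delta)$ be the sample average of $|Z_j-\tilde x_j^T\Delta|-|Z_j|$. By symmetry,
$$\mathbf E\big[|Z-y|-|Z|\big]=\int_0^{|y|}\Pr(|Z|\le z)\,dz .$$
Hence $\mathbf EG(\Delta)\ge c\|\Delta\|^2/m$ for $\|\Delta\|\le1$.

Put $\delta_0=m\ell^2\sqrt{d/n}$, which is at most $\ell^{-6}$ by (1). The sphere $\|\Delta\|=\delta_0$ has a $(\delta_0/N)$-net of at most $(3N)^d$ points. At each net point, the summands are sub-Gaussian with parameter $C\delta_0$. A deviation larger than $\delta_0\ell\sqrt{d/n}$ therefore has probability at most $2e^{-cd\ell^2}$. Also, w.h.p. $G$ is Lipschitz with constant $\ell\sqrt d$. Thus, w.h.p., on the whole sphere,
$$G(\Delta)\ge(c\ell^2-2\ell)\,\delta_0\sqrt{d/n}>0 .$$
Since $G$ is convex and $G(0)=0$, every minimizer lies inside the sphere. ∎

## APPENDIX B: PROOF OF LEMMA 6

Let $s^2=w^2-1$ and $a=\ell^{-2/3}$. Completing the square and applying Poisson summation gives, uniformly in $y$,
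$$\sum_{k\in\mathbb Z}a\,\kappa_s(ka)\kappa_1(y-ka)=\kappa_w(y)\sum_{k\in\mathbb Z}a\,\kappa_{s/w}\Big(ka-\frac{s^2y}{w^2}\Big)=\kappa_w(y)\big(1+O(e^{-c\ell^{4/3}})\big),$$
since $s^2/w^2\ge3/4$. The terms with $|ka|>w\ell^{2/3}$ have total weight $O(e^{-c\ell^{4/3}})$. Removing them and normalizing leaves at most $3w\ell^{4/3}\le w\ell^2/10$ components. ∎
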